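\documentclass{amsart}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\crss}{\mathrm{cr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cr}{Cr}
\DeclareMathOperator{\Span}{Span}
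\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{A short proof of Parraud's formula for polynomials in GUE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Parraud's formula, in the form stated by Jekel, for the expected trace of a non-commutative polynomial in independent $N\times N$ GUE matrices, deterministic matrices, and free semicircular variables. The only inputs are integration by parts for Gaussian and for semicircular variables. One differentiation rule, used twice, produces both integrals in the formula. The proof needs no genus expansion, no matrix model for the semicircular variables, and no large-dimension limit.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The expected trace of a monomial in independent $N\times N$ matrices from the Gaussian unitary ensemble (GUE) is a polynomial in $1/N^2$ whose coefficients count maps of each genus; see \cite[Chapter 1]{MS}. Parraud \cite{Par23} expressed these coefficients through non-commutative derivatives. His description extends to smooth functions, and it has been used to strengthen the strong convergence theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}, for instance in \cite{BC,Par24}. The whole expansion comes from iterating one exact identity, which we call Parraud's formula. Jekel \cite[Theorem 1.1]{Jek} gave it a compact form for polynomials with matrix coefficients, and that is the statement we prove.

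The existing proofs are of two kinds. The analytic ones go back to Collins, Guionnet, and Parraud \cite{CGP}, who interpolated between GUE matrices and free semicirculars and bounded the derivative. Parraud \cite{Par23} computed this derivative exactly by means of a second interpolation. Both papers approximate the semicirculars by GUE matrices of size $kN$, apply a variance inequality or a covariance formula to these, and let $k\to\infty$. Later work of Parraud and Schnelli \cite{PS} and of Jekel, Nikitopoulos, and Parraud \cite{JNP} realizes the semicirculars as $N\times N$ matrices with free semicircular and circular entries. That this model has the right distribution is deduced from Voiculescu's asymptotic freeness theorem \cite[Proposition 2.3]{PS}. The proof in \cite{Jek} is combinatorial. It establishes a genus expansion for products of traces of GUE matrices and semicirculars and expands both sides of the formula over pairings. It then tracks the genus, the matrix coefficients, and the non-crossing condition as two crossing pairs are deleted.

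We show that all of these auxiliary constructions can be dropped. Integration by parts pairs two letters of a word and cuts the rest into two pieces $a$ and $b$. A pair of semicircular letters contributes the product of the traces of $a$ and $b$, and a pair of GUE letters contributes a different bilinear expression $\Gamma(a,b)$. The two agree if the semicirculars in $a$ are uncorrelated with those in $b$. Their difference is therefore the integral of a derivative with respect to the correlation. This derivative pairs a letter of $a$ with a letter of $b$, which is the crossing seen in the formula.

The plan of interpolating twice is Parraud's, and the notation and the form of the statement are Jekel's. Our two lemmas also have familiar relatives. Lemma \ref{lem:diff} combines the classical rule for differentiating a Gaussian expectation in its covariance \cite{Price} with its free analog, which underlies the free It\^o formula \cite{BS}. Related interpolations appear in \cite[\S 4]{HP} and \cite{BBvH}. Lemma \ref{lem:orth} is an instance of freeness with amalgamation over the matrix algebra, and an entrywise version for the model above is \cite[equation (2.3)]{JNP}. Our contribution is the reduction of the formula to these two statements, each proved in a few lines from integration by parts. In particular, freeness enters only through Fact \ref{fact:free}. Like \cite{Jek}, we treat polynomials only; for smooth functions, see \cite{Par23,JNP}.

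The remaining parts of the paper are these:
\begin{itemize}
\item \S\ref{subsec:statement} states the formula, and \S\ref{subsec:iterated} records its iteration.
\item \S\ref{sec:prelim} recalls the two integration by parts identities.
\item \S\ref{sec:lemmas} derives the two lemmas from them.
\item \S\ref{sec:proof} proves Theorem \ref{thm:main}.
\end{itemize}

\subsection{Statement of the formula} \label{subsec:statement}

Let $\M_N$ be the algebra of complex $N\times N$ matrices, with normalized trace $\tr_N$. Variables are indexed by real inner-product spaces. For such a space $H$, let $(X_h)_{h\in H}$ be self-adjoint operators, linear in $h$, such that orthonormal vectors give freely independent standard semicirculars. They generate a tracial von Neumann algebra $\cM_H$. We write $\tau$ for the trace on the free product $\M_N*\cM_H$, whatever $H$ is. Likewise, let $(X_v^{(N)})_{v\in V}$ be random elements of $\M_N$, linear in $v$, such that orthonormal vectors give independent GUE matrices, normalized so that their squares have mean $1$.

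Let $\M_N\ip{H}$ be the unital algebra freely generated by $\M_N$ and by variables $x_h$ that depend linearly on $h\in H$. For $f\in\M_N\ip{V\oplus W}$, we denote by $f(X_V^{(N)},X_W)$ its value at $x_{v\oplus w}=X_v^{(N)}+X_w$, and by $f(X_V,X_W)$ its value at $x_{v\oplus w}=X_{v\oplus w}$.

\begin{theorem}[Parraud's formula, as in {\cite[Theorem 1.1]{Jek}}] \label{thm:main}
Let $N\geq1$, let $V$ and $W$ be real inner-product spaces, and put $U=V\oplus W$. For every $f\in\M_N\ip{U}$,
\[
\E\,\tau\bigl[f(X_V^{(N)},X_W)\bigr]=\tau\bigl[f(X_V,X_W)\bigr]+\frac1{N^2}\,\E\,\tau\bigl[(T_{V,W}^{\crss}f)(X_V^{(N)},X_{U\otimes\R^6})\bigr],
\]
where $T_{V,W}^{\crss}:\M_N\ip{U}\to\M_N\ip{V\oplus(U\otimes\R^6)}$ is the linear map of Definition \ref{def:T}.
\end{theorem}

We now recall this map from \cite[\S 1.2]{Jek} and write it out on monomials.

\begin{notation}[Words and arcs] \label{not:arcs}
A \emph{word} is an expression $P=Z_0Y_1Z_1\cdots Y_rZ_r$ with deterministic coefficients $Z_i\in\M_N$. Its \emph{letters} $Y_i$ may be formal variables or operators. We write $P_{<i}$ and $P_{>i}$ for the parts before and after the $i$th letter, so that $P=P_{<i}Y_iP_{>i}$. The \emph{arc} $P_{ij}$ is the part read cyclically from just after $Y_i$ to just before $Y_j$:
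\[
P_{ij}=Z_iY_{i+1}\cdots Y_{j-1}Z_{j-1}\quad\text{if } i<j,\qquad P_{ij}=P_{>i}P_{<j}\quad\text{if } i\geq j.
\]
Thus $P_{ij}=P_{ik}Y_kP_{kj}$ for each position $k$ inside the arc $P_{ij}$. For $i\neq j$, let $\Cr(i,j)$ be the set of pairs $(k,l)$ such that $i,k,j,l$ are distinct and occur in this cyclic order. Equivalently, $k$ lies inside $P_{ij}$ and $l$ lies inside $P_{ji}$.
\end{notation}

The algebra $\M_N\ip{U}$ is spanned by the monomials
\begin{equation} \label{eq:monomial}
f=Z_0x_{u_1}Z_1\cdots x_{u_r}Z_r,\qquad u_i=v_i\oplus w_i\in V\oplus W.
\end{equation}

\begin{definition}[Crossing derivatives] \label{def:D}
The free difference quotients and the cyclic gradient are the linear maps given on \eqref{eq:monomial} by
\[
\partial_Vf=\sum_iv_i\otimes f_{<i}\otimes f_{>i},\qquad
\partial_Wf=\sum_iw_i\otimes f_{<i}\otimes f_{>i},\qquad
D_V^\circ f=\sum_iv_i\otimes f_{ii}.
\]
The free Laplacian $L_Vf$ is $(\mathrm{id}\otimes\partial_V)D_V^\circ f$ with its two vector factors contracted by the inner product. For $m=1,\dots,4$, let $\iota_m:\M_N\ip{U}\to\M_N\ip{U\otimes\R^4}$ be the substitution $x_u\mapsto x_{u\otimes e_m}$. To form $D_{V,V}^{\crss}f$, apply $\partial_V\otimes\partial_V$ to $\frac12L_Vf$, contract the two vector factors, and then apply
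\[
a\otimes b\otimes c\otimes d\mapsto\iota_4(d)\,\iota_3(c)\,\iota_2(b)\,\iota_1(a).
\]
To form $D_{V,W}^{\crss}f$, do the same with $\partial_W\otimes\partial_W$ in place of $\partial_V\otimes\partial_V$.
\end{definition}

\begin{definition} \label{def:T}
For $s\in[0,1]$, define unit vectors in $\R^6$ by
\[
\eps_m=\sqrt{s}\,e_5+\sqrt{1-s}\,e_m\quad(m=1,4),\qquad
\eps_m=\sqrt{s}\,e_6+\sqrt{1-s}\,e_m\quad(m=2,3).
\]
For $t\in[0,1]$ and $u=v\oplus w$, put $u^t=\sqrt{1-t}\,v\oplus w$. Let $\alpha_{s,t}:U\otimes\R^4\to V\oplus(U\otimes\R^6)$ be the linear map
\[
\alpha_{s,t}(u\otimes e_m)=\sqrt{t}\,v\oplus(u^t\otimes\eps_m),
\]
and let $(\alpha_{s,t})_*$ be the corresponding substitution of variables. Then
\[
T_{V,W}^{\crss}f=\int_0^1\!\!\int_0^1(\alpha_{s,t})_*\bigl[(1-t)D_{V,V}^{\crss}f+D_{V,W}^{\crss}f\bigr]\,ds\,dt.
\]
For each $f$, the integrand is a continuous function with values in a finite-dimensional space.
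\end{definition}

\begin{observation} \label{obs:monomial}
For $f$ as in \eqref{eq:monomial},
\[
(1-t)D_{V,V}^{\crss}f+D_{V,W}^{\crss}f
=\frac12\sum_{i\neq j}\sum_{(k,l)\in\Cr(i,j)}\ip{v_i,v_j}\ip{u_k^t,u_l^t}\,
\iota_4(f_{li})\,\iota_3(f_{jl})\,\iota_2(f_{kj})\,\iota_1(f_{ik}).
\]
\end{observation}

\begin{proof}
Since $f_{ii}=f_{ij}x_{u_j}f_{ji}$ for $j\neq i$, we have $L_Vf=\sum_{i\neq j}\ip{v_i,v_j}f_{ij}\otimes f_{ji}$. The next two difference quotients split $f_{ij}=f_{ik}x_{u_k}f_{kj}$ and $f_{ji}=f_{jl}x_{u_l}f_{li}$ for $(k,l)\in\Cr(i,j)$. The resulting coefficient is $(1-t)\ip{v_k,v_l}+\ip{w_k,w_l}=\ip{u_k^t,u_l^t}$.
\end{proof}

\begin{example}
Let $V=\R$, $W=0$, and $f=x_1^6$. For each of the six values of $i$, there are ten ways to place the two surviving letters in the four arcs. If they lie in arcs $m$ and $m'$, the expected trace after substitution is $t+(1-t)\ip{\eps_m,\eps_{m'}}$. The coefficient of $1/N^2$ in Theorem \ref{thm:main} is therefore
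\[
3\int_0^1\!\!\int_0^1(1-t)\bigl[10t+(1-t)(4+2s)\bigr]\,ds\,dt=10,
\]
in agreement with the known sixth GUE moment $5+10/N^2$.
\end{example}

\subsection{The iterated formula} \label{subsec:iterated}

The last term in Theorem \ref{thm:main} has the same form as the left-hand side, with $U\otimes\R^6$ in the role of $W$. Induction on $n$ therefore gives the full expansion, as in \cite[\S 1.3]{Jek}.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, put $W^{(0)}=W$ and $f^{(0)}=f$, and let $W^{(k+1)}=(V\oplus W^{(k)})\otimes\R^6$ and $f^{(k+1)}=T_{V,W^{(k)}}^{\crss}f^{(k)}$. For every $n\geq1$,
\[
\E\,\tau\bigl[f(X_V^{(N)},X_W)\bigr]
=\sum_{k=0}^{n-1}\frac1{N^{2k}}\,\tau\bigl[f^{(k)}(X_V,X_{W^{(k)}})\bigr]
+\frac1{N^{2n}}\,\E\,\tau\bigl[f^{(n)}(X_V^{(N)},X_{W^{(n)}})\bigr].
\]
\end{corollary}

\section{Preliminaries} \label{sec:prelim}

A polynomial involves only finitely many vectors, so from now on all index spaces are finite-dimensional. A \emph{mixed word} is a word
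\begin{equation} \label{eq:mixed}
P=Z_0Y_1Z_1\cdots Y_rZ_r,\qquad Y_i=X_{g_i}^{(N)}+X_{h_i},\qquad g_i\in V,\quad h_i\in H.
\end{equation}
It is a random element of $\M_N*\cM_H$. Its trace is a polynomial in the entries of the GUE matrices, so all the expectations below exist.

\subsection{GUE matrices}

Fix a basis $\cB$ of $\M_N$ that consists of self-adjoint matrices and is orthonormal for $\tr_N(A^*B)$. For $Z\in\M_N$,
\begin{equation} \label{eq:basis}
\sum_{B\in\cB}\tr_N(ZB)B=Z,\qquad\frac1{N^2}\sum_{B\in\cB}BZB=\tr_N(Z)1.
\end{equation}
The first identity is the expansion of $Z$ in $\cB$. For the second, $\sum_BBZB^*$ is the same for every orthonormal basis, and it is immediate to compute for the matrix units scaled by $\sqrt N$.

In this basis, the GUE family is
\[
X_g^{(N)}=\frac1N\sum_{B\in\cB}\xi_B(g)B,
\]
where the $\xi_B(g)$ are real centered jointly Gaussian variables with $\E[\xi_B(g)\xi_{B'}(g')]=\delta_{B,B'}\ip{g,g'}$. For $a,b\in\M_N*\cM_H$, define
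\begin{equation} \label{eq:Gamma}
\Gamma(a,b)=\frac1{N^2}\sum_{B\in\cB}\tau(BaBb).
\end{equation}
This form is symmetric because $\tau$ is a trace.

\begin{fact}[Gaussian integration by parts] \label{fact:gauss}
For a mixed word $P$ and $g\in V$,
\[
\E\,\tau(X_g^{(N)}P)=\sum_j\ip{g,g_j}\,\E\,\Gamma(P_{<j},P_{>j}).
\]
\end{fact}

\begin{proof}
Centered jointly Gaussian variables satisfy $\E[\xi F(\xi_1,\dots,\xi_n)]=\sum_j\E[\xi\xi_j]\,\E[\partial_jF(\xi_1,\dots,\xi_n)]$ for every polynomial $F$. Apply this to each term of $N^{-1}\sum_B\xi_B(g)\tau(BP)$. The partial derivative of $\tau(BP)$ in the variable $\xi_B(g_j)$ of the $j$th letter is $N^{-1}\tau(BP_{<j}BP_{>j})$.
\end{proof}

\subsection{Semicircular variables}

The free counterpart is the Schwinger--Dyson equation; see \cite[Propositions 3.6 and 3.8]{Voi} or \cite[Lemma 5.4.7]{AGZ}.

\begin{fact}[Free integration by parts] \label{fact:free}
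For a mixed word $P$ and $h\in H$, and for every outcome of the GUE matrices,
\[
\tau(X_hP)=\sum_j\ip{h,h_j}\,\tau(P_{<j})\,\tau(P_{>j}).
\]
\end{fact}

It is usually stated for letters taken from a standard free semicircular family that is free from the coefficients. The form above follows by multilinearity, since a fixed outcome of $X_{g_i}^{(N)}$ is just another coefficient in $\M_N$.

\begin{observation} \label{obs:gram}
For fixed coefficients and a fixed outcome of the GUE matrices, $\tau(P)$ depends on $H$ and $h_1,\dots,h_r$ only through the numbers $\ip{h_i,h_j}$.
\end{observation}

\begin{proof}
Expand $P$ into words whose letters are all semicircular. For these, move a letter to the front by traciality, apply Fact \ref{fact:free}, and induct on the number of letters.
\end{proof}

\section{Two lemmas on mixtures of GUE and semicirculars} \label{sec:lemmas}

\subsection{Differentiation in the covariances}

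\begin{lemma} \label{lem:diff}
In \eqref{eq:mixed}, let the vectors $g_i$ and $h_i$ be differentiable functions of a real parameter, and let the coefficients be constant. With primes denoting derivatives,
\[
\bigl(\E\,\tau(P)\bigr)'=\sum_{i<j}\Bigl(\ip{g_i,g_j}'\,\E\,\Gamma(P_{ij},P_{ji})+\ip{h_i,h_j}'\,\E\bigl[\tau(P_{ij})\tau(P_{ji})\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
The quantity $\E\,\tau(P)$ is multilinear in the vectors $g_i\oplus h_i$. By the product rule and traciality, its derivative is $\sum_i\E\,\tau[(X_{g_i'}^{(N)}+X_{h_i'})P_{ii}]$. Since $P_{ii}=P_{ij}Y_jP_{ji}$, Facts \ref{fact:gauss} and \ref{fact:free} turn this into
\[
\sum_{i\neq j}\Bigl(\ip{g_i',g_j}\,\E\,\Gamma(P_{ij},P_{ji})+\ip{h_i',h_j}\,\E\bigl[\tau(P_{ij})\tau(P_{ji})\bigr]\Bigr).
\]
Both expectations are symmetric in $i$ and $j$. Add the terms $(i,j)$ and $(j,i)$.
\end{proof}

\subsection{Orthogonal semicircular families}

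\begin{lemma} \label{lem:orth}
Let $H_1$ and $H_2$ be orthogonal subspaces of $H$, and let $\cA_m$ be the algebra generated by $\M_N$ and $(X_h)_{h\in H_m}$, with no closure taken. For $a\in\cA_1$ and $b\in\cA_2$,
\[
\Gamma(a,b)=\tau(a)\tau(b)\qquad\text{and}\qquad\sum_{B\in\cB}\tau(aB)\tau(Bb)=\tau(ab).
\]
\end{lemma}

\begin{proof}
We claim that there is a matrix $A\in\M_N$ with $\tau(ac)=\tau(Ac)$ for all $c\in\cA_2$. By linearity, we may take $a=Z_0X_{h_1}Z_1\cdots X_{h_r}Z_r$ with $h_i\in H_1$. The case $r=0$ is trivial. If $r\geq1$, Fact \ref{fact:free} gives
\[
\tau(ac)=\tau(X_{h_1}a_{>1}cZ_0)=\sum_{j=2}^r\ip{h_1,h_j}\,\tau(a_{1j})\,\tau(Z_0a_{>j}\,c),
\]
where the letters of $c$ contribute nothing because $h_1\perp H_2$. So $a$ can be replaced by a linear combination of shorter words that does not depend on $c$, and the claim follows by induction.

Taking $c=BbB$, $1$, $B$, and $b$ shows that neither side of either identity changes when $a$ is replaced by $A$. For the matrix $A$, both identities follow at once from \eqref{eq:basis}.
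\end{proof}

\section{Proof of Parraud's formula} \label{sec:proof}

By linearity, it suffices to treat a monomial $f$ as in \eqref{eq:monomial}. Let $H=U\otimes\R^6$.

\begin{notation}
For $p\in\M_N\ip{U}$ and $m=1,\dots,4$, let $p^{[m]}$ be the value of $p$ at
\[
x_u=X_{\sqrt t\,v}^{(N)}+X_{u^t\otimes\eps_m},\qquad u=v\oplus w.
\]
It depends on $s$ and $t$, and it is exactly $(\alpha_{s,t})_*\iota_m(p)$ evaluated at $(X_V^{(N)},X_H)$. Put
\[
\eta(t)=\E\,\tau(f^{[1]}),\qquad\phi_{ij}(s,t)=\E\,\Gamma(f_{ij}^{[1]},f_{ji}^{[4]})\quad(i\neq j).
\]
\end{notation}

Each $\eps_m$ is a unit vector, so by Observation \ref{obs:gram} the random variable $\tau(p^{[m]})$ does not depend on $s$. Thus $\eta$ is well defined, and the same observation gives
\begin{equation} \label{eq:endpoints}
\eta(0)=\tau\bigl[f(X_V,X_W)\bigr],\qquad\eta(1)=\E\,\tau\bigl[f(X_V^{(N)},X_W)\bigr].
\end{equation}

\subsection{Interpolation in $t$}

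\begin{lemma} \label{lem:t}
For $0<t<1$,
\[
\eta'(t)=\frac12\sum_{i\neq j}\ip{v_i,v_j}\bigl(\phi_{ij}(1,t)-\phi_{ij}(0,t)\bigr).
\]
\end{lemma}

\begin{proof}
Compute $\eta$ at $s=1$, where $\eps_1=\eps_4=e_5$ and hence $p^{[1]}=p^{[4]}$. The letters have $g_i=\sqrt t\,v_i$ and $h_i=u_i^t\otimes e_5$, so $\ip{g_i,g_j}'=\ip{v_i,v_j}=-\ip{h_i,h_j}'$. Lemma \ref{lem:diff} yields
\[
\eta'(t)=\frac12\sum_{i\neq j}\ip{v_i,v_j}\Bigl(\phi_{ij}(1,t)-\E\bigl[\tau(f_{ij}^{[1]})\,\tau(f_{ji}^{[4]})\bigr]\Bigr).
\]
The two traces in the last term do not depend on $s$, so we may evaluate them at $s=0$. There $\eps_1\perp\eps_4$. The first identity of Lemma \ref{lem:orth}, applied to each outcome of the GUE matrices, shows that the last term is $\phi_{ij}(0,t)$.
\end{proof}

\subsection{Interpolation in $s$}

\begin{lemma} \label{lem:s}
For $i\neq j$ and $0<s<1$,
\[
\partial_s\phi_{ij}(s,t)=\frac1{N^2}\sum_{(k,l)\in\Cr(i,j)}\ip{u_k^t,u_l^t}\,\E\,\tau\bigl(f_{li}^{[4]}f_{jl}^{[3]}f_{kj}^{[2]}f_{ik}^{[1]}\bigr).
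\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:diff}, with parameter $s$, to each mixed word $Bf_{ij}^{[1]}Bf_{ji}^{[4]}$ in the definition \eqref{eq:Gamma} of $\Gamma$. The GUE parts of the letters do not vary, and neither do the inner products within either arc. For $k$ in the first arc and $l$ in the second, the inner product is $\ip{u_k^t\otimes\eps_1,u_l^t\otimes\eps_4}=s\ip{u_k^t,u_l^t}$. Hence
\[
\partial_s\phi_{ij}(s,t)=\frac1{N^2}\sum_{(k,l)\in\Cr(i,j)}\ip{u_k^t,u_l^t}\,\E\sum_{B\in\cB}
\tau\bigl(f_{li}^{[4]}Bf_{ik}^{[1]}\bigr)\,\tau\bigl(f_{kj}^{[1]}Bf_{jl}^{[4]}\bigr).
\]
Fix an outcome of the GUE matrices. The pairs $(\eps_1,\eps_4)$ and $(\eps_2,\eps_3)$ have the same Gram matrix, so Observation \ref{obs:gram} lets us replace $[1],[4]$ by $[2],[3]$ in the second trace. By traciality, the sum over $B$ is then
\[
\sum_{B\in\cB}\tau(aB)\tau(Bb),\qquad a=f_{ik}^{[1]}f_{li}^{[4]},\quad b=f_{jl}^{[3]}f_{kj}^{[2]}.
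\]
The semicirculars in $a$ are indexed by $U\otimes\Span(\eps_1,\eps_4)$, and those in $b$ by the orthogonal subspace $U\otimes\Span(\eps_2,\eps_3)$. By the second identity of Lemma \ref{lem:orth}, the sum equals
\[
\tau(ab)=\tau\bigl(f_{li}^{[4]}f_{jl}^{[3]}f_{kj}^{[2]}f_{ik}^{[1]}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:main}]
The functions $\eta$ and $\phi_{ij}$, and the right-hand sides in Lemmas \ref{lem:t} and \ref{lem:s}, are continuous on the closed interval or square. Integrating the two lemmas gives
\[
\eta(1)-\eta(0)=\frac1{N^2}\int_0^1\!\!\int_0^1\frac12\sum_{i\neq j}\sum_{(k,l)\in\Cr(i,j)}\ip{v_i,v_j}\ip{u_k^t,u_l^t}\,
\E\,\tau\bigl(f_{li}^{[4]}f_{jl}^{[3]}f_{kj}^{[2]}f_{ik}^{[1]}\bigr)\,ds\,dt.
\]
By Observation \ref{obs:monomial} and Definition \ref{def:T}, the double integral is $\E\,\tau[(T_{V,W}^{\crss}f)(X_V^{(N)},X_{U\otimes\R^6})]$. Together with \eqref{eq:endpoints}, this is the theorem.
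\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\newblock {\em An Introduction to Random Matrices}.
\newblock Cambridge University Press, 2009.

\bibitem{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
\newblock Matrix concentration inequalities and free probability.
\newblock {\em Invent. Math.}, 234:419--487, 2023.

\bibitem{BC}
S.~Belinschi and M.~Capitaine.
\newblock Strong convergence of tensor products of independent G.U.E. matrices.
\newblock arXiv:2205.07695, 2022.

\bibitem{BS}
P.~Biane and R.~Speicher.
\newblock Stochastic calculus with respect to free Brownian motion and analysis on Wigner space.
\newblock {\em Probab. Theory Related Fields}, 112:373--409, 1998.

\bibitem{CGP}
B.~Collins, A.~Guionnet, and F.~Parraud.
\newblock On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices.
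\newblock {\em Camb. J. Math.}, 10(1):195--260, 2022.

\bibitem{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen.
\newblock A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group.
\newblock {\em Ann. of Math.}, 162:711--775, 2005.

\bibitem{HP}
C.~Houdr\'e and I.~Popescu.
\newblock Refinements of the one dimensional free Poincar\'e inequality.
\newblock arXiv:1311.4585, 2013.

\bibitem{Jek}
D.~Jekel.
\newblock Combinatorial aspects of Parraud's asymptotic expansion for GUE matrices.
\newblock arXiv:2402.08024, 2024.

\bibitem{JNP}
D.~Jekel, E.~A. Nikitopoulos, and F.~Parraud.
\newblock Asymptotic expansion for transport maps between laws of multimatrix models.
\newblock arXiv:2604.03213, 2026.

\bibitem{MS}
J.~A. Mingo and R.~Speicher.
\newblock {\em Free Probability and Random Matrices}.
\newblock Fields Institute Monographs. Springer, 2017.

\bibitem{Par23}
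F.~Parraud.
\newblock Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices.
\newblock {\em Comm. Math. Phys.}, 399(1):249--294, 2023.

\bibitem{Par24}
F.~Parraud.
\newblock The spectrum of a tensor of random and deterministic matrices.
\newblock arXiv:2410.04481, 2024.

\bibitem{PS}
F.~Parraud and K.~Schnelli.
\newblock The free energy of matrix models.
\newblock arXiv:2310.12948, 2023.

\bibitem{Price}
R.~Price.
\newblock A useful theorem for nonlinear devices having Gaussian inputs.
\newblock {\em IRE Trans. Inform. Theory}, 4:69--72, 1958.

\bibitem{Voi}
D.~Voiculescu.
\newblock The analogues of entropy and of Fisher's information measure in free probability theory, V.
\newblock {\em Invent. Math.}, 132:189--227, 1998.

\end{thebibliography}

\end{document}
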